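# Global rates for the sieved MLE in a class of deconvolution models with unbounded noise densities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deconvolution with a known decreasing noise density that has a singularity of order $y^{\alpha-1}$ at zero, $0<\alpha<1$, and is otherwise regular with an exponentially small tail. The likelihood is maximized over distributions carried by the observations and the origin. For hidden densities lying between two multiples of a fixed, sufficiently slowly decaying exponential, we determine the worst-case $L_1$-rates of this estimator up to logarithmic factors. For the distribution function the rate is $n^{-r}$ with $r=\min\{\alpha/(2-\alpha),\,1/(4-2\alpha),\,1/(2\alpha+1)\}$. This exponent is minimax if and only if $\alpha\ge 3/4$, and the same threshold holds for the sampling density. Smooth linear functionals are estimated efficiently if $\alpha>2/3$, and in general not otherwise.

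## 1 Introduction

Suppose that we observe $Z_i=X_i+Y_i$, $i=1,\dots,n$, where all $X_i$ and $Y_i$ are independent and nonnegative. The $X_i$ have an unknown distribution function $F_0$, and the $Y_i$ have a known decreasing density $g$. We are interested in unbounded densities, with $g(y)$ of order $y^{\alpha-1}$ near zero for some $0<\alpha<1$. Gamma densities with shape parameter below one are the standard example.

For estimators based on Fourier inversion, such a singularity is an advantage. Under suitable conditions $F_0$ can be estimated at rate $n^{-1/(2\alpha+1)}$ if $\alpha>1/2$ and at rate $n^{-1/2}$ if $\alpha<1/2$. See Dedecker, Fischer and Michel (2015) for the $L_1$ (Wasserstein) distance, and Hall and Lahiri (2008) and Dattner, Goldenshluger and Juditsky (2011) for related results under other losses.

Less is known about maximum likelihood. For bounded decreasing $g$, the maximum likelihood estimator (MLE) can be taken to jump only at observations. Donauer, Groeneboom and Jongbloed (2009) prove, under regularity and compact support assumptions, that it converges globally at rate $n^{-1/3}$. For unbounded $g$ the likelihood is unbounded, but the finite dimensional problem with jumps at the observations still makes sense, and it involves no bandwidth. Jongbloed (2001), motivated by Wicksell's problem, introduced a sieved MLE of this type for unbounded convex decreasing kernels and proved its consistency. Van der Jagt, Jongbloed and Vittorietti (2024) use the sieve of observation points in stereology, again with a consistency theorem. We know of no published rate of convergence for unbounded $g$.

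We determine when this estimator profits fully from the singularity. Under the regularity condition (1) on $g$, and over a class of hidden densities comparable to $e^{-\beta x}$, its worst-case $L_1$-error is $n^{-r}$ up to logarithmic factors, with the following exponents.

| | $0<\alpha\le\frac12$ | $\frac12<\alpha<\frac34$ | $\frac34\le\alpha<1$ |
|---|---|---|---|
| sieved MLE of $F_0$ | $\alpha/(2-\alpha)$ | $1/(4-2\alpha)$ | $1/(2\alpha+1)$ |
| minimax | $1/2$ | $1/(2\alpha+1)$ | $1/(2\alpha+1)$ |

As $\alpha$ decreases from $1$ to $3/4$, the rate improves from $n^{-1/3}$ to $n^{-2/5}$ and is optimal. Beyond that point the minimax rate improves or stays the same, while the estimator gets worse. Efficiency for smooth functionals has a different threshold, $\alpha=2/3$.

The cause lies in close pairs of observations. With $\rho=n^{-\alpha/(2-\alpha)}$, about $n\rho$ pairs have distance of order $\rho/n$. An atom of size $1/(n\rho)$ at the left member of such a pair raises the fitted density at the right member by an amount of order one. Fitting these pairs gains order $\rho$ in the average log likelihood. This exceeds the gain $n^{-2\alpha/(2\alpha+1)}$ from ordinary fluctuations when $\alpha<3/4$, and it exceeds $n^{-1/2}$ when $\alpha<2/3$.

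Section 2 gives the results for the sampling density (Theorem 1), for smooth functionals (Theorem 6) and for the distribution function (Theorem 7). They rest on two expansions, proved in Section 3 by constructing nearly optimal solutions of the likelihood problem and of its dual. The duality goes back to Lindsay (1983). Testing an MLE against scores is the method of, among others, Geskus and Groeneboom (1997) and Nickl (2007). That minimum contrast estimators can be suboptimal over large classes was shown by Birgé and Massart (1993).

## 2 Global Rates of Convergence

Assume that the density $g$ vanishes on $(-\infty,0)$, is nonincreasing on $(0,\infty)$, and satisfies
$$g(y)=y^{\alpha-1}e^{-by}\varphi(y),\qquad y>0, \tag{1}$$
where $0<\alpha<1$, $b>0$, and $\varphi$ is bounded and Lipschitz on $[0,\infty)$ with $g_0=\varphi(0)>0$. We fix any finite value $g(0)\ge0$, taken positive if $g$ has bounded support.

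Fix $\beta\in(0,b)$ such that the Laplace transform $\mathcal Lg$ has no zeros with real part $\ge-\beta$, and fix $0<c_1<\beta<c_2$. We assume that $F_0$ belongs to the class $\mathcal F$ of distribution functions on $[0,\infty)$ with a density satisfying
$$c_1e^{-\beta x}\le f_0(x)\le c_2e^{-\beta x},\qquad x\ge0 .$$

Write $h_F=g*dF$ and $h_0=h_{F_0}$. Let $H_0$ be the law of $Z_1$, let $H_n$ be the empirical measure, and write $H_n\theta=\int\theta\,dH_n$. The sieved MLE $\hat F_n$ is any maximizer of
$$\Psi_n(F)=\int\log h_F\,dH_n$$
over all distributions carried by $\mathcal S_n=\{0,Z_1,\dots,Z_n\}$. We put $\hat h_n=h_{\hat F_n}$.

Throughout,
$$L=\log n,\quad \rho=n^{-\alpha/(2-\alpha)},\quad \delta=n^{-1/(2\alpha+1)},\quad \varepsilon_n=\max\{\rho,\delta^{2\alpha}\},\quad k(z)=z^{-\alpha}+e^{\beta z}.$$
The symbols $\lesssim$, $\asymp$ and $O_p$ are uniform in $F_0\in\mathcal F$. From (1) we obtain
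$$g(y)+y|g'(y)|\lesssim y^{\alpha-1}(1+y)e^{-by},\qquad h_0\asymp 1/k,\qquad |h_0(z+y)-h_0(z)|\lesssim y^\alpha e^{-\beta z}, \tag{2}$$
the last for $0<y\le1$. Also $\|g(\cdot-y)-g\|_1\lesssim |y|^\alpha$, so the quantile coupling and Jensen's inequality give
$$\|h_{F_1}-h_{F_2}\|_1\lesssim\|F_1-F_2\|_1^\alpha. \tag{3}$$

An estimator has *worst-case exponent* $r$ if, for some constant $C$, its $L_1$-error has two properties:

- It exceeds $L^Cn^{-r}$ with probability tending to zero, uniformly on $\mathcal F$.
- Along some sequence in $\mathcal F$, it exceeds $L^{-C}n^{-r}$ with probability bounded away from zero.

We call $r$ the *minimax exponent* if some estimator has the first property and every estimator has the second.

**Theorem 1** *Under the above assumptions, $\hat h_n$ has worst-case exponent*
$$\min\Big\{\frac{\alpha}{4-2\alpha},\ \frac{\alpha}{2\alpha+1}\Big\}.$$
*The minimax exponent for estimating $h_0$ is $\alpha/(2\alpha+1)$. The two agree if and only if $\alpha\ge3/4$.*

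**Remark 2** For every $g$ as above, all sufficiently small $\beta$ are admissible; see the proof of Lemma 3. This includes compactly supported densities, such as the one proportional to $y^{\alpha-1}(1-y)_+$. For the standard gamma density every $\beta<1$ is admissible. The lower bound on $f_0$ is used in the proofs, and we make no claim for hidden densities with zeros or with compact support.

We need three lemmas, which are proved in Section 3. The first inverts the convolution. Write $g^\star\theta(x)=\int\theta(x+y)g(y)\,dy$, use the same notation for other kernels and for measures, and let $u_\alpha(y)=y^{\alpha-1}e^{-by}/\Gamma(\alpha)$ for $y>0$.

**Lemma 3** *(a) There is a signed measure $\mu$ on $[0,\infty)$ with $\int e^{\beta y}d|\mu|(y)<\infty$ such that $R\psi=\mu^\star u_{1-\alpha}^\star(b\psi-\psi')$ satisfies $g^\star R\psi=\psi$. Here $\psi$ is any locally Lipschitz function on $(0,\infty)$ with $|\psi|+|\psi'|=O(e^{\beta x})$ at infinity. Moreover, with $\pi(y)=\alpha u_{1-\alpha}(y)/y$,*
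$$u_{1-\alpha}^\star(b\psi-\psi')(x)=b^\alpha\psi(x)+\int_0^\infty\{\psi(x)-\psi(x+y)\}\pi(y)\,dy. \tag{4}$$

*(b) If $\theta$ is bounded and Lipschitz on $[0,\infty)$, with modulus of continuity $\omega_\theta$, there is an a.e. unique bounded function $a=a_\theta$ with $\theta h_0=g*(af_0)$. It satisfies*
$$\|a_\theta\|_\infty\lesssim\|\theta\|_\infty+\int_0^1\omega_\theta(y)y^{-1-\alpha}\,dy. \tag{5}$$

**Lemma 4** *There are random variables $\xi_n=O_p(L^{12}\varepsilon_n)$ such that, simultaneously for all bounded Lipschitz $\theta$,*
$$\Big|\int\theta\hat h_n-H_n\theta\Big|\le\xi_n\big\{\|a_\theta\|_\infty+\delta^{1-\alpha}\operatorname{Lip}(\theta)\big\}.$$

For $\alpha<3/4$ the leading term of this difference can be identified. Define
$$\lambda=\Big\{g_0\,h_0^{1-2\alpha}\Big(\frac{1-\alpha}{(2-\alpha)f_0}\Big)^{1-\alpha}\Big\}^{1/(2-\alpha)}. \tag{6}$$

**Lemma 5** *Let $\alpha<3/4$. Let $F_0\in\mathcal F$, $\theta$ and $\ell>0$ be nonrandom, possibly depending on $n$, with $\operatorname{Lip}(f_0)\lesssim1/\ell$, $\operatorname{Lip}(\theta)\lesssim\ell^{\alpha-1}$ and $\|a_\theta\|_\infty\lesssim1$. Assume that either*

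*(i) $\ell=1$, or*

*(ii) $\ell\to0$, $\ell^{2\alpha}\ge\rho L^6$, $\|\theta\|_\infty\lesssim\ell^\alpha$, and $\theta=0$ on $[0,1]$.*

*Then*
$$\int\theta\hat h_n-H_n\theta=\rho B(\theta)+o_p(\rho),\qquad\text{where } B(\theta)=\int\lambda\,(a_\theta-\theta)f_0 .$$

**PROOF.** (Theorem 1) *Upper bounds.* For a function $\psi$ write $\psi^\ell(z)=\ell^{-1}\int_z^{z+\ell}\psi$, and put $\tilde h(z)=H_n((z,z+\ell])/\ell$. For $\delta\le\ell\le1$ and every $F$,
$$\|h_F^\ell-h_F\|_1\lesssim\ell^\alpha,\qquad E\|\tilde h-h_0^\ell\|_1\lesssim(n\ell)^{-1/2}\le\ell^\alpha .$$
With $\ell=\delta$, the estimator $\tilde h$ therefore has error $O_p(\delta^\alpha)$.

Now take $\ell=\varepsilon_n^{1/(2\alpha)}\ge\delta$. We have $\|\hat h_n^\ell-\tilde h\|_1=\int\theta\hat h_n-H_n\theta$, where $\theta$ is a moving average of the sign of $\hat h_n^\ell-\tilde h$. Thus $|\theta|\le1$ and $\operatorname{Lip}(\theta)\le2/\ell$, and (5) gives $\|a_\theta\|_\infty\lesssim\ell^{-\alpha}$. By Lemma 4,
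$$\|\hat h_n-h_0\|_1=O_p(L^{12}\varepsilon_n\ell^{-\alpha}+\ell^\alpha)=O_p(L^{12}\sqrt{\varepsilon_n}).$$

*Minimax lower bound.* Let $f_*(x)=\beta e^{-\beta x}$ and $h_*=g*f_*$. Divide $[1,2]$ into $m=\lceil1/\delta\rceil$ equal intervals $A_j$. For $\omega\in\{0,1\}^m$ put
$$h_\omega(z)=h_*(z)+t\delta^\alpha\sum_j\omega_j\sin(2\pi mz)1_{A_j}(z).$$
Lemma 3(b), applied to $f_*$ and $\theta=h_\omega/h_*-1$, gives $h_\omega=g*\{(1+a)f_*\}$ with $\|a\|_\infty\lesssim t$ and $\int af_*=0$. For small fixed $t>0$, each $h_\omega$ therefore comes from some $F_\omega\in\mathcal F$.

Changing one coordinate of $\omega$ produces a $\chi^2$-distance $\lesssim t^2/n$ and an $L_1$-distance $\asymp t\delta^{1+\alpha}$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), the maximal expected Hamming loss of any estimator of $\omega$ is $\gtrsim m$. Since this loss is at most $m$, it is $\gtrsim m$ with probability bounded away from zero. Hence every estimator of $h_0$ has error $\gtrsim\delta^\alpha$ with such a probability, for some $\omega$. This completes the proof for $\alpha\ge3/4$.

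*Lower bound for the MLE when $\alpha<3/4$.* Choose $\ell$ with $\rho L^6\le\ell^{2\alpha}\lesssim\rho L^6$ and $1/(2\pi\ell)\in\mathbb N$. For small fixed $t>0$ let
$$\psi(x)=\sin(x/\ell)1_{[1,2]}(x),\qquad f_0=f_*+t\psi,\qquad\theta=t\,(g*\psi)/h_0,$$
so that $a_\theta=t\psi/f_0$. Split the convolution at $y=\ell$ and integrate by parts on $y>\ell$. This gives
$$|g*\psi(z)|+\ell|g*\psi'(z)|\lesssim\ell^\alpha e^{-\beta z},$$
so Lemma 5(ii) applies. Since $h_0=h_*(1+O(\ell^\alpha))$, formula (6) gives, for a constant $c>0$,
$$B(\theta)=t\int\lambda\psi+O(\ell^\alpha)\to ct\int_1^2h_*(x)^{\frac{1-2\alpha}{2-\alpha}}\int_0^{2\pi}\frac{\sin y}{(f_*(x)+t\sin y)^{(1-\alpha)/(2-\alpha)}}\,dy\,dx<0 .$$
Also $(H_n-H_0)\theta=O_p(\ell^\alpha n^{-1/2})=o_p(\rho)$. With probability tending to one we thus have $|\int\theta(\hat h_n-h_0)|\gtrsim\rho$, and hence
$$\|\hat h_n-h_0\|_1\gtrsim\rho\ell^{-\alpha}\asymp L^{-3}\sqrt\rho.\qquad\square$$

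Next consider functionals $\int\kappa\,dF$, where $\kappa=g^\star\theta$ with $\theta$ bounded and Lipschitz. By Lemma 3(a), this includes every bounded $\kappa$ with a bounded Lipschitz derivative. The function $\theta-H_0\theta$ is an influence function. It is also the score of the submodel $f_0\{1+t(a_\theta-H_0\theta)\}$. Hence $\sigma_\theta^2=\operatorname{Var}\theta(Z_1)$ is the information bound.

**Theorem 6** *Under the assumptions of Theorem 1, fix $F_0\in\mathcal F$ and $\kappa=g^\star\theta$ with $\theta$ bounded and Lipschitz. If $\alpha\le2/3$, assume also that $\log f_0$ is Lipschitz. Then*
$$\begin{aligned}
\sqrt n\int\kappa\,d(\hat F_n-F_0)&\to_d N(0,\sigma_\theta^2)&&\text{if }\alpha>2/3,\\
\sqrt n\int\kappa\,d(\hat F_n-F_0)&\to_d N(B(\theta),\sigma_\theta^2)&&\text{if }\alpha=2/3,\\
n^{\alpha/(2-\alpha)}\int\kappa\,d(\hat F_n-F_0)&\to_p B(\theta)&&\text{if }\alpha<2/3.
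\end{aligned}$$
*In the last two cases, for every such $F_0$ there is a bounded Lipschitz $\theta$ with $B(\theta)>0$.*

**PROOF.** The error equals $(H_n-H_0)\theta+(\int\theta\hat h_n-H_n\theta)$. If $\alpha>2/3$, Lemma 4 shows that the second term is $o_p(n^{-1/2})$. Otherwise apply Lemma 5(i).

For the last assertion take $a(x)=1-e^{-x}$ and $\theta=g*(af_0)/h_0$. Then $\theta(z)=E(a(X_1)\mid Z_1=z)$ lies in $[0,a(z))$, because $X_1<Z_1$. Hence $B(\theta)>0$. Finally,
$$\theta'h_0=-f_0(0)\,g\,\theta+g*(af_0)'-\theta\cdot(g*f_0').$$
Each term on the right is $O(h_0)$, so $\theta$ is Lipschitz. $\square$

**Theorem 7** *Under the assumptions of Theorem 1, $\hat F_n$ has worst-case exponent*
$$r=\min\Big\{\frac\alpha{2-\alpha},\ \frac1{4-2\alpha},\ \frac1{2\alpha+1}\Big\}.$$
*The minimax exponent for estimating $F_0$ is $\min\{1/2,1/(2\alpha+1)\}$. The two agree if and only if $\alpha\ge3/4$.*

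**PROOF.** *Upper bounds.* Let $\max\{\delta,n^{-1/2}\}\le\ell\le1$ and $x_n=2L/\beta$. With probability tending to one, $\hat F_n(x_n)=1$. Also $\int_{x_n}^\infty(1-F_0)\lesssim n^{-2}$.

Put $\kappa_x(y)=\min\{1,(x+\ell-y)_+/\ell\}$, so that $\int\kappa_x\,dF=F^\ell(x)$, and note that $\|F^\ell-F\|_1\le\ell$. Define $\tilde F(x)=H_nR\kappa_x$ for $x\le x_n$ and $\tilde F(x)=1$ otherwise. Then $E\tilde F=F_0^\ell$ on $[0,x_n]$. The function $R\kappa_x$ is the sum of a uniformly bounded function and $\mu^\star u_{1-\alpha}^\star1_{[x,x+\ell]}/\ell$, whose $L_2$-norm is $\lesssim\sqrt L(1+\ell^{1/2-\alpha})$. Since $h_0$ is bounded,
$$E\|\tilde F-F_0\|_1\lesssim\ell+L^{3/2}n^{-1/2}(1+\ell^{1/2-\alpha})\lesssim L^{3/2}\ell .$$
The smallest allowed $\ell$ gives the minimax upper bound.

Now take $\ell=n^{-r}$. We have $\int_0^{x_n}|\hat F_n^\ell-\tilde F|=\int\theta\hat h_n-H_n\theta$, where
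$$\theta=R\kappa,\qquad \kappa=\int_0^{x_n}\operatorname{sign}(\hat F_n^\ell-\tilde F)(x)\,\kappa_x\,dx .$$
Here $|\kappa|\lesssim L$, $|\kappa'|\le1$ and $|\kappa''|\le2/\ell$. It follows that $|\theta|\lesssim L$ and
$$\omega_\theta(y)\lesssim\min\{y^{1-\alpha},y\ell^{-\alpha}\},\qquad y\le1.$$
The first bound in the minimum comes from the $L_1$-modulus of continuity of $u_{1-\alpha}$. The second comes from splitting $u_{1-\alpha}^\star\kappa''$ at $\ell$ and integrating by parts. By (5), $\|a_\theta\|_\infty\lesssim L(1+\ell^{1-2\alpha})$, and Lemma 4 gives
$$\|\hat F_n-F_0\|_1=O_p\big(L^{13}\varepsilon_n(1+\ell^{1-2\alpha})+L^{3/2}\ell\big)=O_p(L^{13}n^{-r}).$$
The last step uses $\varepsilon_n=\ell$ for $\alpha\le1/2$ and $\varepsilon_n=\ell^{2\alpha}$ for $\alpha>1/2$.

*Lower bounds.* Given any estimator of $F_0$, select the nearest $F_\omega$ from the proof of Theorem 1. By (3) and the bound proved there, the error is $\gtrsim\delta$ with probability bounded away from zero, for some $\omega$. Comparing $f_*$ with $f_*+n^{-1/2}\sin(2\pi x)1_{[1,2]}(x)$ gives the lower bound $n^{-1/2}$. This proves the minimax statement and settles $\alpha\ge3/4$.

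For $1/2<\alpha<3/4$, the lower bound for $\hat F_n$ follows from Theorem 1 and (3). For $\alpha\le1/2$, apply Theorem 6 with $f_0=f_*$ and $B(\theta)>0$, and use $|\int\kappa\,d(\hat F_n-F_0)|\le\operatorname{Lip}(\theta)\|\hat F_n-F_0\|_1$. $\square$

## 3 Proofs and Technical Lemmas

**PROOF.** (Lemma 3) The function
$$\Phi(x)=e^{bx}(u_{1-\alpha}*g)(x)=\frac1{\Gamma(1-\alpha)}\int_0^1t^{\alpha-1}(1-t)^{-\alpha}\varphi(xt)\,dt$$
is Lipschitz, with $\Phi(0+)>0$. Let $\nu$ have an atom $\Phi(0+)$ at zero and density $e^{-by}\Phi'(y)$ on $(0,\infty)$. Then $\mathcal L\nu(\zeta)=(\zeta+b)^\alpha\mathcal Lg(\zeta)$, that is, $g=u_\alpha*\nu$.

For $\operatorname{Re}\zeta\ge0$ and $\zeta\ne0$, the number $\zeta\mathcal Lg(\zeta)=\int(1-e^{-\zeta y})|g'(y)|\,dy$ has positive real part. Moreover, $\mathcal L\nu(\zeta)\to\Phi(0+)$ as $|\zeta|\to\infty$ in $\operatorname{Re}\zeta\ge-b/2$. Hence all small $\beta$ are admissible, as claimed in Remark 2.

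We use the Paley–Wiener theorem (Gripenberg, Londen and Staffans, 1990, Chapter 2, Theorem 4.1). It concerns finite measures on $[0,\infty)$ that consist of a nonzero atom at zero and an absolutely continuous part. If the Laplace transform of such a measure has no zeros in the closed right half plane, the measure has a convolution inverse of the same form. Applied to $e^{\beta y}d\nu(y)$, this yields $\mu$ with the stated moment and with $g*\mu=u_\alpha$. Since $u_\alpha*u_{1-\alpha}(y)=e^{-by}$,
$$g^\star R\psi(x)=\int_0^\infty(b\psi-\psi')(x+y)e^{-by}\,dy=\psi(x).$$
Integration by parts gives (4).

For (b), the mirror image of (4) shows that
$$\mathcal D\psi(x)=b^\alpha\psi(x)+\int_0^\infty\{\psi(x)-\psi(x-y)\}\pi(y)\,dy$$
inverts convolution with $u_\alpha$ on bounded Lipschitz functions vanishing on $(-\infty,0]$. Therefore $\theta h_0=u_\alpha*\chi$, where
$$\chi(x)=\theta(x)(\nu*f_0)(x)+\int_0^x\{\theta(x)-\theta(x-y)\}h_0(x-y)\pi(y)\,dy.$$
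Indeed, $\chi=\mathcal D(\theta h_0)$ when $f_0$ is smooth with compact support in $(0,\infty)$, and both sides of the identity are $L_1$-continuous in $f_0$. Now $e^{\beta x}|\chi(x)|$ is bounded by a multiple of the right side of (5), and we take $af_0=\mu*\chi$. Uniqueness follows by taking Laplace transforms. $\square$

Lemmas 4 and 5 are proved by a common construction. In *Case 1*, used for Lemma 4, put $\varepsilon=L^{10}\varepsilon_n$. In *Case 2*, used for Lemma 5, put $\varepsilon=\rho/L^3$. In both cases let
$$\Delta=\frac{L^4}{n\varepsilon},\qquad\tau=\Big(\frac{n\varepsilon}{L^3}\Big)^{-1/(1-\alpha)},\qquad s(z)=\varepsilon(z^{-2\alpha}+e^{\beta z}).$$
The identities $n(n\rho)^{-1/(1-\alpha)}=\rho$, $(n\rho)^{-2\alpha}=\rho^{4(1-\alpha)}$, $n^{-\alpha}=\rho^{2-\alpha}$ and $n\delta^{2\alpha+1}=1$ show that, for large $n$,
$$\Delta^{2\alpha}\le\varepsilon/L^{10},\qquad n\tau\le\sqrt\varepsilon,\qquad n^{-\alpha}\le\varepsilon/L^5. \tag{7}$$
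In Case 2 the first inequality uses $\alpha<3/4$. In Case 1 we also have $\Delta\le\delta$ and $n\tau\le\varepsilon$. In Case 2 we have $\Delta\le\ell$ and $n\tau/\rho\to\infty$.

Let $I=(z_-,z_+]$ be a union of half-open *cells* of length $\Delta$, with $z_-=(L\varepsilon)^{1/(2\alpha)}\ge\Delta$ and $e^{\beta z_+}\asymp1/(L\varepsilon)$. On $I$ we have $\varepsilon k\lesssim s\lesssim1/L$ and $\sqrt s\lesssim\sqrt\varepsilon\,k$. Over distances $O(\Delta)$ in $I$, the functions $k$ and $s$ change by bounded factors, and by (2) the function $h_0$ changes by a factor $1+O(\sqrt s)$. Moreover,
$$z_-^{1+\alpha}+H_0(I^c)+\int_Is\,h_0\lesssim L\varepsilon,\qquad\int_Ikf_0\lesssim L. \tag{8}$$

In Case 1 put $\lambda_n=w=0$. In Case 2, note that $\lambda(x)\asymp(x\wedge1)^{-p}e^{\gamma x}$, where
$$p=\frac{\alpha(2\alpha-1)}{2-\alpha}\in(-\alpha,\alpha/2),\qquad \gamma=\frac{\alpha\beta}{2-\alpha}<\frac{3\beta}5.$$
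Let $J=[\eta,1/\eta]$ with $0<\eta<1$. Let $\lambda_n$ be the continuous function that equals $\lambda$ on $J$, a multiple of $x^{-p}$ to the left of $J$, and a multiple of $e^{\gamma x}$ to its right. Then $\lambda_n\asymp\lambda$ uniformly in $\eta$. Constants that depend on $\eta$ are written $C_\eta$. We let $\eta=\eta_n\downarrow0$ so slowly that every bound below that tends to zero for fixed $\eta$ still does so.

Put $w=R\lambda_n$. On $J$ we have $\lambda\le C_\eta$ and $\operatorname{Lip}(\lambda)\le C_\eta/\ell$, because $h_0'=f_0(0)g+g*f_0'$. Thus
$$|\lambda_n(x+y)-\lambda_n(x)|\lesssim\int_x^{x+y}(t^{-p-1}+e^{\gamma t})\,dt+C_\eta\min\{y/\ell,1\}1\{x\le1/\eta\},$$
and (4) gives
$$|w(x)|\lesssim x^{-p-\alpha}+e^{\gamma x}+C_\eta\ell^{-\alpha}1\{x\le1/\eta\}. \tag{9}$$
Use $p<\alpha/2$, $\gamma<3\beta/5$ and $\ell^{2\alpha}\ge\rho L^6$ for the three terms, respectively. For large $n$ we obtain
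$$\rho|w|\le\sqrt{\varepsilon k}/L\quad\text{on } I. \tag{10}$$

In both cases define
$$v=(1-s-\rho w)1_I,\qquad \tilde s=s1_I+1_{I^c},\qquad \sigma=g^\star\tilde s,\qquad x'=x\vee z_-.$$
We have $s\wedge1\le\tilde s\lesssim Ls$. Integrate over $(x,x+1]$ and $(x,x+(x'\wedge1)]$ for the lower bound, and use (2) for the upper bounds. This gives
$$\sigma(x)\gtrsim\varepsilon k(x')\ \ (0\le x\le z_+),\qquad\sigma(x)\lesssim L\varepsilon k(x)\ \ (x>0),\qquad\sigma(0)\lesssim z_-^\alpha. \tag{11}$$

Call an observation $z$ *close* if $[z-\tau,z)$ contains an observation.

**Lemma 8** *With probability tending to one, uniformly on $\mathcal F$, all intervals $A$ satisfy*
$$|H_n(A)-H_0(A)|\lesssim\sqrt{H_0(A)L/n}+L/n,\qquad H_n(\{z\in A:z\text{ close}\})\lesssim n\tau H_0(A)+L/n .$$

**PROOF.** By monotonicity it suffices to treat the $O(n^2)$ intervals whose endpoints are $j/n$-quantiles of $H_0$. The first bound follows from Bernstein's inequality.

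For the second, the number of close observations in $A$ is at most one more than the number of gaps of length $\le\tau$ between consecutive observations in $A$. Insert the observations one at a time. The number of such gaps grows by at most two, and only if the new point falls within $\tau$ of an earlier point of $A$. As long as $A$ contains at most $m=C(nH_0(A)+L)$ points, this has conditional probability $\lesssim m\tau$. Comparison with a binomial variable, Bernstein's inequality and the first bound complete the proof. $\square$

We work on this event from now on. We first construct weights $q_i$ that imitate $1/(n\hat h_n(Z_i))$.

In Case 2, two observations $x<z$ in $I$ form a *pair* if $x$ is the only observation in $[z-\tau,z)$. For a pair we put
$$T(x)=\frac{g(z-x)}{n\rho\lambda_n(x)h_0(z)},$$
and we call the pair *active* if $T(x)>1$. We put $T(x)=0$ if $x$ is not the left member of a pair. In Case 1 there are no pairs, by convention. The weights are defined as follows.

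- The right member $z$ of a pair $(x,z)$ gets weight $\min\{1,1/T(x)\}/(nh_0(z))$.
- All other close observations, and all observations outside $I$, get weight zero.
- The remaining observations in a cell $C$ get a common weight, chosen to make the total weight in $C$ equal to $\int_Cv$.

Let $Q$ be the measure with mass $q_i$ at $Z_i$. Put $D(x)=\int g(z-x)\,dQ(z)$ and $dM=dQ-v\,dz$.

**Lemma 9** *For large $n$ all weights are nonnegative, and observations in $I$ that are not close satisfy*
$$nq_ih_0(Z_i)=1+O\big(\sqrt{s(Z_i)}\big). \tag{12}$$
*For $0\le x\le z_+$ and $y>0$,*
$$|M((x,x+y])|\lesssim k(x')e^{\beta y}\Big\{\sqrt{(y\wedge\Delta)L/n}+L/n+(y\wedge\Delta)\sqrt\varepsilon\Big\}. \tag{13}$$
*Uniformly in $x\in\mathcal S_n$,*
$$1-D(x)=(1+o(1))\sigma(x)+\rho\lambda_n(x)(1-T(x))_+1_I(x). \tag{14}$$
*In particular $1-D\ge\sigma/2$ on $\mathcal S_n$.*

**PROOF.** Consider a cell at location $z$. By Lemma 8 and (7), its close observations have total weight $O(\Delta\sqrt s)$, and the number of its other observations is $n\Delta h_0(z)(1+O(\sqrt s))$. By (10), $v=1+O(\sqrt s)$. This proves (12) and nonnegativity.

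For a subinterval $A$ of this cell, Lemma 8 and (12) give
$$|M(A)|\lesssim\sqrt{|A|kL/n}+kL/n+|A|\sqrt s.$$
Whole cells have $M$-mass zero, and an interval meets at most two cells partially. This proves (13).

For $x>z_+$ we have $D(x)=0$ and $\sigma(x)=1$, so (14) holds. Let $x\le z_+$. The contribution of $z=x$ to $D(x)$ is $O(k(x')/n)$. An observation in $(x,x+\tau]$ has positive weight only if it forms a pair with $x$. This interval therefore contributes $\rho\lambda_n(x)\min\{T(x),1\}1_I(x)$.

For the remaining range, integration by parts with (2) and (13) gives
$$\Big|\int_{z>x+\tau}g(z-x)\,dM(z)\Big|\lesssim k(x')\Big\{L^{3/2}\frac{\tau^{\alpha-1/2}+\Delta^{\alpha-1/2}}{\sqrt n}+\frac{L\tau^{\alpha-1}}n+\Delta^\alpha\sqrt\varepsilon\Big\}\lesssim\frac{\varepsilon k(x')}{L^2}.$$
The last step uses (7), $\tau^{\alpha-1}/n=\varepsilon/L^3$ and $(n\Delta)^{-1/2}=\sqrt\varepsilon/L^2$. Also $\int_0^\tau g\lesssim\varepsilon/L^3$. By (11), these errors are all $o(\sigma(x))$.

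Since $1-g^\star v=\sigma+\rho g^\star(w1_I)$, it remains to show in Case 2 that $\rho g^\star(w1_I)=\rho\lambda_n1_I+o(\sigma)$. For $x\in I$ we have $g^\star w=\lambda_n$, and by (9)
$$\rho\int_{z_+}^\infty g(z-x)|w(z)|\,dz\lesssim\rho e^{(\gamma-\beta)z_+}e^{\beta x}=o(\varepsilon k(x)).$$
For $x\le z_-$, (10) gives $\rho|g^\star(w1_I)(x)|\lesssim\sqrt\varepsilon/L$, whereas $\sigma(x)\gtrsim\varepsilon z_-^{-\alpha}=\sqrt{\varepsilon/L}$. $\square$

Next we construct a measure $F^*$ on $\mathcal S_n$. For the left member $x$ of an active pair put
$$m(x)=\frac{1-1/T(x)}{n\rho\lambda_n(x)},$$
and put $m(x)=0$ otherwise. Let $m(C)$ be the sum of these masses in a cell $C$. Call $C$ *good* if we are in Case 2, $C\subset J$, and $|m(C)/F_0(C)-1|\le\eta$.

- On a good cell, set $F^*\{x\}=m(x)F_0(C)/m(C)$.
- On any other cell, put the mass $F_0(C)$ at one observation $x\in C$ for which $(x,x+\tau]$ contains no observation. Such an $x$ exists, because $C$ contains at least two observations that are not close.
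- Put the mass of the initial block $[0,z_-]$ at zero, and put no mass beyond $z_+$.

For $\|a\|_\infty\le1$, define $F_a^*$ by multiplying $F^*$, on each cell and on the initial block, by the $F_0$-average of $a$ there. Put
$$h^*=g*dF^*,\quad h_a^*=g*dF_a^*,\quad\theta^*=h_a^*/h^*,\quad\theta=g*(af_0)/h_0,\quad t_i=nq_ih^*(Z_i),$$
with $0/0=0$, so that $|\theta^*|\le1$ and $|\theta|\le1$. We regard quantities indexed by $i$ as functions of $Z_i$, and define
$$\mathcal G=\int(1-D)\,dF^*+H_n(1-\sqrt t)^2 .$$

**Lemma 10** *In Case 1, $\mathcal G$ and $\sup_aH_n(\theta^*-\theta)^2$ are both $O_p(L^2\varepsilon)$. In Case 2, $\mathcal G=o_p(\rho)$ and $\sup_aH_n(\theta^*-\theta)^2=O_p(\rho)$.*

**PROOF.** *Step 1: approximation of the convolution.* For $Z_i\in I$, remove from $h_a^*(Z_i)$ the contribution of atoms in $[Z_i-\tau,Z_i)$. We claim that the remainder differs from $g*(af_0)(Z_i)$ by at most $e_ih_0(Z_i)$, where $e_i$ does not depend on $a$ and
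$$H_n\{(e\wedge e^2)1_I\}=O_p(L\varepsilon). \tag{15}$$

At a point $z\in I$, the initial block causes an error of at most $\int_0^{z_-}\{g(z-x)-g(z)\}f_0(x)\,dx$. The integral of this bound over $z>z_-$ is $\lesssim z_-^{1+\alpha}\lesssim L\varepsilon$, which suffices for (15).

On each cell, $F_a^*$ and $a\,dF_0$ have equal total mass. The cells ending before $z-\Delta$ therefore cause an error
$$\lesssim\Delta e^{-\beta z}\int_\Delta^\infty e^{\beta y}|g'(y)|\,dy\lesssim\Delta^\alpha e^{-\beta z}\lesssim\sqrt{s(z)}\,h_0(z).$$
The same bound holds for the contribution of $a\,dF_0$ on the remaining cells, and for an atom of $F^*$ at $z$. By (8), these errors are also within (15).

What is left is at most $\int_I1\{\tau<z-x\le2\Delta\}g(z-x)\,dF^*(x)$. Write it as $S_1(z)+S_2(z)$, where $S_1$ corresponds to $z-x\le\tau_x:=Lk(x)/n$. By Lemma 8, $(x,x+\tau_x]$ contains $O(L)$ observations, so
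$$H_n(kS_1)\lesssim\frac{L\tau^{\alpha-1}}n\int_Ik\,dF^*\lesssim\varepsilon .$$
For $\tau_x\le y\le2\Delta$, Lemma 8 gives $H_n((x,x+y])\lesssim y/k(x)$. By the Cauchy–Schwarz inequality,
$$S_2(z)^2\lesssim\Delta e^{-\beta z}\int_I1\{\tau_x<z-x\le2\Delta\}g(z-x)^2\,dF^*(x).$$
Summing over dyadic values of $z-x$ and using (7), we obtain
$$H_n(k^2S_2^2)\lesssim\Delta L(n^{1-2\alpha}+\Delta^{2\alpha-1})\int_Ie^{-\beta x}k(x)\,dF^*(x)\lesssim\varepsilon .$$
This proves (15).

*Step 2: observations other than right members of active pairs.* Let $Z_i\in I$ be either not close or the right member of an inactive pair. Then $F^*$ has no mass in $[Z_i-\tau,Z_i)$, and (12) holds. Step 1 gives
$$(1-\sqrt{t_i})^2+(\theta^*-\theta)^2(Z_i)\lesssim s(Z_i)+e_i\wedge e_i^2.$$
For an observation of weight zero, the left side is at most $5$. The fraction of such observations is $O_p(L\varepsilon+n\tau)$ in Case 1 and $O_p(L\varepsilon+(n\tau)^2)$ in Case 2. In both cases this is $O_p(L\varepsilon)$. By (8) and (11), $\int\sigma\,dF^*\lesssim L^2\varepsilon$. In view of (14), this settles Case 1.

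*Step 3: active pairs in Case 2.* An active pair $(x,z)$ has $z-x\lesssim(n\rho\lambda(x)h_0(x))^{-1/(1-\alpha)}$. By (6), the expected number of active pairs with left member in a set $A\subset I$ is
$$\lesssim n^2\int_Ah_0^2\,(n\rho\lambda h_0)^{-1/(1-\alpha)}\asymp n\rho\int_A\lambda f_0. \tag{16}$$
The total number is thus $O_p(n\rho)$, which proves the assertion on $\theta^*-\theta$.

Let $C\subset J$ be a cell. Define $W_C$ like $m(C)$, but sum over all ordered couples of observations $(x,z)$ with $x\in C$ and $0<z-x\le\tau$, whether or not they form a pair. Each couple contributes $(1-1/T)_+/(n\rho\lambda(x))$, with $T$ computed from that couple. Put
$$y_x=\frac\rho n\Big(\frac{g_0}{\lambda(x)h_0(x)}\Big)^{1/(1-\alpha)}.$$
Then $y_x=o(\tau)$, and (1), (2) and (6) give, uniformly in $C$,
$$EW_C\sim\int_C\frac{n^2h_0(x)^2}{n\rho\lambda(x)}\int_0^{y_x}\{1-(y/y_x)^{1-\alpha}\}\,dy\,dx=F_0(C).$$
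The summands of the U-statistic $W_C$ are at most $C_\eta/(n\rho)$, and they vanish unless $z-x\le C_\eta\rho/n$. Hence
$$\operatorname{Var}W_C\le C_\eta\frac{n^2\Delta(\rho/n)+n^3\Delta(\rho/n)^2}{(n\rho)^2}\le\frac{C_\eta\Delta^2}{L^7}.$$
A couple fails to be a pair only if a third observation lies in $[z-\tau,z)$. Thus $0\le E(W_C-m(C))\lesssim n\tau EW_C$. By the inequalities of Chebyshev and Markov, $C$ is good with probability tending to one, uniformly in $C\subset J$.

The same variance calculation shows that the number of active pairs with left member in $C$ has second moment at most $C_\eta(n\rho\Delta)^2$. Apply the Cauchy–Schwarz inequality to the cells inside $J$, and (16) to the others. It follows that only $o_p(n\rho)$ active pairs have their left member in a cell that is not good. At the right member of such a pair, $(1-\sqrt{t_i})^2\lesssim1+e_i\wedge e_i^2$.

For an active pair $(x,Z_i)$ with $x$ in a good cell,
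$$t_i=\frac{1+O(e_i)+(T(x)-1)(1+O(\eta))}{T(x)}=1+O(e_i+\eta).$$
Together with Step 2 and (15), this gives $H_n(1-\sqrt t)^2=o_p(\rho)$.

Finally, the last term in (14) vanishes at the atoms of $F^*$ in good cells. Its $F^*$-integral is therefore at most a constant times $\rho\int\lambda f_0$, the integral being taken over the other cells. This is $o_p(\rho)$, and hence $\mathcal G=o_p(\rho)$. $\square$

**PROOF.** (Lemmas 4 and 5) Let $\hat D(x)=\int g(z-x)/\hat h_n(z)\,dH_n(z)$. Differentiating $\Psi_n$ in the direction of point masses shows that $\hat D\le1$ on $\mathcal S_n$, with equality at the atoms of $\hat F_n$. Put
$$U_i=h^*(Z_i)/\hat h_n(Z_i),\qquad V_i=nq_i\hat h_n(Z_i),$$
so that $t=UV$. We have $H_nU=\int\hat D\,dF^*$, $H_nV=\int D\,d\hat F_n$ and $H_nt=\int D\,dF^*$. Expanding the squares yields the identity
$$\int(1-\hat D)\,dF^*+\int(1-D)\,d\hat F_n+H_n(\sqrt U-\sqrt V)^2=\mathcal G. \tag{17}$$
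By Lemma 9, all three terms on the left and both terms defining $\mathcal G$ are nonnegative. Each is therefore at most $\mathcal G$. In particular $\int\sigma\,d\hat F_n\le2\mathcal G$.

Let $\theta$ be bounded and Lipschitz. By scaling we may assume $\|a_\theta\|_\infty\le1$. Write $a=a_\theta$ and $K=\operatorname{Lip}(\theta)$. Note that
$$U+V-1-t=(\sqrt U-\sqrt V)^2-(1-\sqrt t)^2,\qquad H_n\{\theta^*(U-t)\}=\int(\hat D-D)\,dF_a^*.$$
These identities and (17) imply $|H_n\{\theta^*(V-1)\}|\le4\mathcal G$.

Since $t^{1/4}$ lies between $\sqrt U$ and $\sqrt V$, we have $|\sqrt V-1|\le|\sqrt U-\sqrt V|+|\sqrt t-1|$. Hence $H_n(\sqrt V-1)^2\le4\mathcal G$. Using $|V-1|\le2|\sqrt V-1|+(\sqrt V-1)^2$, we can replace $\theta^*$ by $\theta$:
$$|H_n\{\theta(V-1)\}|\lesssim\mathcal G+\{\mathcal G\,H_n(\theta^*-\theta)^2\}^{1/2}. \tag{18}$$

Define $\hat N(z)=\int\{\theta(z)-\theta(x)\}g(z-x)\,d\hat F_n(x)$, and define $N_0$ in the same way with $F_0$. Since $dz-dQ=(\tilde s+\rho w1_I)\,dz-dM$, Fubini's theorem gives
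$$\int\theta\hat h_n-H_n(\theta V)=\int\theta(1-D)\,d\hat F_n+\int\hat N\tilde s+\rho\int_I\hat Nw-\int\hat N\,dM .$$
The first two terms on the right are $O(\mathcal G)$.

For the last term, the function $y\mapsto\{\theta(x+y)-\theta(x)\}g(y)$ vanishes at zero, and its derivative is bounded by $K(g(y)+y|g'(y)|)$. By (13), (7) and (11),
$$|M((x,x+y])|\lesssim k(x')e^{\beta y}\Delta\sqrt\varepsilon\lesssim\Delta^{1-\alpha}\sigma(x)e^{\beta y}$$
for $x\le z_+$, and the left side vanishes for $x>z_+$. Integration by parts now gives $|\int\hat N\,dM|\lesssim K\Delta^{1-\alpha}\mathcal G$. Together with (18),
$$\Big|\int\theta\hat h_n-H_n\theta-\rho\int_I\hat Nw\Big|\lesssim(1+K\Delta^{1-\alpha})\mathcal G+\{\mathcal G\,H_n(\theta^*-\theta)^2\}^{1/2}. \tag{19}$$

In Case 1 we have $w=0$ and $\Delta\le\delta$, so (19) and Lemma 10 prove Lemma 4. The upper bounds in Theorems 1 and 7 use only Lemmas 3 and 4, and are therefore available from here on.

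In Case 2 we have $K\Delta^{1-\alpha}\lesssim1$, so the right side of (19) is $o_p(\rho)$. It remains to show that $\int_I\hat Nw=B(\theta)+o_p(1)$. Since $N_0=g*\{(a-\theta)f_0\}$ and $g^\star w=\lambda_n$,
$$\int N_0w=\int\lambda_n(a-\theta)f_0=B(\theta)+o(1).$$
By (9) and $|N_0|\le2h_0$, the part of the first integral outside $I$ tends to zero. So we only need to show that $\int_I(\hat N-N_0)w=o_p(1)$.

Fix $\gamma'\in(\gamma,\beta)$. As $\hat D=1$ at the atoms of $\hat F_n$ and $g$ vanishes on $(-\infty,0)$,
$$\int e^{\gamma'x}\,d\hat F_n(x)=\int e^{\gamma'x}\hat D(x)\,d\hat F_n(x)\le\int e^{\gamma'z}\,dH_n(z)=O_p(1). \tag{20}$$
Consequently $\int e^{\gamma'z}\hat h_n(z)\,dz=O_p(1)$ as well.

Under (i), we have $|\hat N(z)|+|N_0(z)|\lesssim\min\{z^\alpha,(\hat h_n+h_0)(z)\}$. Integration by parts gives $\|\hat N-N_0\|_1\lesssim\|\hat F_n-F_0\|_1$. By (9) and (20),
$$\int_I|\hat N-N_0||w|\lesssim\int_0^\eta z^{-p}\,dz+C_\eta\|\hat F_n-F_0\|_1+\int_{1/\eta}^\infty e^{\gamma z}(\hat h_n+h_0)\,dz=o_p(1).$$

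Under (ii), write
$$\int_I(\hat N-N_0)w=\int_I\theta w\,(\hat h_n-h_0)-\int\theta\,g^\star(w1_I)\,d(\hat F_n-F_0).$$
Here $\theta$ vanishes on $[0,1]$. For $x\ge1$, (9) and $g^\star w=\lambda_n$ give
$$|\theta w|(x)\lesssim C_\eta+\ell^\alpha e^{\gamma x},\qquad |\theta\,g^\star(w1_I)|(x)\lesssim\ell^\alpha e^{\gamma x}.$$
By (20), the difference is $O_p(C_\eta\|\hat h_n-h_0\|_1+\ell^\alpha)=o_p(1)$. This proves Lemma 5. $\square$
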